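# Regret-optimal control of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control with optimal dynamic regret when the dynamics, costs and action sets are arbitrary. We show that the smallest regret gain which can be guaranteed from every history and around every forecast is exactly a nonlinear Hankel norm of the offline problem. The optimal controller is a receding-horizon controller which plans against a pessimistic forecast. The result covers predictions, delay and a broad class of partial observations, and it recovers the known optimum for linear-quadratic problems. We then show that ordinary certainty-equivalent model-predictive control over horizon $T$ has gain at most $(\frac12+o(1))\log_2T$ times a Lipschitz version of the Hankel norm, and that no controller improves the constant $\frac12$. Finally, for well-conditioned problems, the linearizations of a system determine its optimal regret gain up to a factor $O(\log T)$. A construction based on tree codes shows that this factor is necessary.

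## 1 Introduction

A feedback controller must commit to each action before it knows the disturbances that will follow. Dynamic regret measures the price of this commitment:
$$\operatorname{cost}(w,u)-\min_{u'}\operatorname{cost}(w,u').$$
For linear dynamics and quadratic costs, Goel and Hassibi [6] found the controller whose dynamic regret is bounded by the smallest multiple $\gamma^2\|w\|^2$ of the disturbance energy. We call $\gamma$ the *regret gain*. Their paper ends with two questions. One concerns partial observations. The other concerns nonlinear dynamics, for which they suggest repeatedly linearizing the system and applying their controller in receding-horizon fashion.

The linear-quadratic (LQ) case is now well understood. By theorems of Nehari [16] and Arveson [2], its optimal gain is the norm of a Hankel operator [18]. In control terms, never knowing the future is no worse than being surprised by it once.

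The factorizations behind this theory are not available for nonlinear systems. One can formulate a dynamic game, but its state must record the benchmark's cost of reaching every state of the plant. One can also bound the regret of a particular controller, but this does not say how well the best controller would do. In this paper we extend the Hankel characterization to nonlinear systems, and we determine how much is lost by the two standard shortcuts, certainty equivalence and linearization.

### 1.1 Contributions of this paper

Our first result is an exact solution of a regret-optimal control problem for nonlinear systems (Theorem 2). The optimal gain is the largest curvature, in the unseen part of the disturbance, of the regret already incurred. With full information we assume only that the offline problems have minimizers. In each round the controller finds a forecast by concave maximization and plays the offline optimal action for that forecast. No dynamic game has to be solved.

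Our second result concerns ordinary model-predictive control (MPC), which keeps the nominal forecast. Its gain is at most $(\frac12+o(1))\log_2T$ times a Lipschitz Hankel norm, and on some systems every controller does this badly (Theorem 5). When the optimal gain decays geometrically in the prediction window, MPC attains the same rate of decay, with no dependence on $T$ (Theorem 6).

Our third result addresses linearization (Theorem 7). For well-conditioned problems, the optimal gain is within a factor $O(\log T)$ of the largest optimal gain of a linearization. There are smooth systems with quadratic costs on which this gap occurs. Hence no scheme, including repeated linearization, retains the LQ guarantee up to a constant.

The exact optimality in Theorem 2 refers to guarantees that hold from every history (Problem 2 below). Asking for a guarantee only from time zero (Problem 1) is a weaker requirement. The two problems have the same value for LQ systems and for a class of nonquadratic problems (Proposition 3), and nearly the same value when the costs are nearly quadratic (Corollary 4). We do not solve Problem 1 exactly in general. Theorem 7 gives an $O(\log T)$ approximation for well-conditioned problems, and shows that a better order requires exponentially many queries to the model.

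### 1.2 Related work

**Regret-optimal control.** The framework of [6] has been extended to the infinite horizon [18], measurement feedback [7], competitive ratio [8], and constraints under linear policies [4, 15]. These works concern linear dynamics and quadratic costs. Hajar, Ghane and Hassibi [9] study $H_\infty$ control for structured nonquadratic costs. Polatov and Sabag [17] compute regret-optimal policies for finite-state systems against lookahead benchmarks by dynamic programming. A separate literature bounds regret against a fixed class of policies [1].

**Regret of model-predictive control.** MPC is known to be near-optimal in LQ control with predictions [22]. The closest results beyond the LQ case are those of Lin et al. [13, 14], who derive dynamic regret bounds from decaying perturbation bounds on optimal trajectories. These are sufficient conditions for one algorithm. Theorems 2 and 5 need no decay, controllability or convexity of the cost, and they come with lower bounds for all controllers.

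**Operator theory and games.** Theorem 2 contains the finite-dimensional form of Arveson's distance formula [2]. Earlier nonlinear interpolation theory, such as [5], proceeds through power series. Planning against a worst-case disturbance is an old idea. It appears in the certainty equivalence principles of Whittle [21] and of Başar and Bernhard [3], and in the regular case of Krasovskii's programmed maximin [11]. What we add is the exact threshold above which it solves the regret problem, expressed through offline value functions alone. The proof of Theorem 5 adapts the Rademacher–Menshov bisection, whose linear counterpart is the logarithmic bound on triangular truncation [12]. Tree codes are due to Schulman [19].

## 2 Preliminaries

We consider a known system
$$x_{t+1}=f_t(x_t,u_t,w_t),\qquad t=0,\dots,T-1,$$
with a fixed initial state and a real-valued cost
$$\operatorname{cost}(w,u)=c_T(x_T)+\sum_{t=0}^{T-1}c_t(x_t,u_t).$$
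The state spaces and the action sets $U_t$ are arbitrary. The disturbance $w=(w_0,\dots,w_{T-1})$ lies in a set $\mathcal W\subseteq\mathbb R^{pT}$, which is the whole space unless we say otherwise. Norms are Euclidean, and $P_b$ is the projection of a signal onto times $t<b$.

Before choosing $u_t$, the controller sees an observation $y_t$, which is a function of $w$ and $u_{<t}$. A controller is *causal* if $u_t$ is a function of $y_0,\dots,y_t$. Controllers are deterministic unless stated otherwise. The setting of [6] is *full information*, where $y_t=w_t$.

The *information set* $\mathcal W_t$ consists of the disturbances consistent with $y_0,\dots,y_t$ and the actions taken. It does not depend on $u_t$. We put $\mathcal W_{-1}=\mathcal W$. A *history* of length $b\in\{0,\dots,T\}$ is a pair $(u_{<b},y_{<b})$ whose information set $\mathcal W_{b-1}$ is nonempty.

### 2.1 The optimal noncausal controller

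Let
$$V_t(u_{<t},w)=\min_{u_t,\dots,u_{T-1}}\operatorname{cost}(w,u)$$
be the total cost when a noncausal controller takes over at time $t$. We assume throughout that these minima are attained. For a history of length $b$ and $a\le b$, define
$$R_{a,b}(w)=V_b(u_{<b},w)-V_a(u_{<a},w).$$
This is the regret caused by the actions $u_a,\dots,u_{b-1}$ if the disturbance turns out to be $w$. It satisfies
$$R_{a,b}\ge0,\qquad R_{a,b}=R_{a,c}+R_{c,b}\quad(a\le c\le b),$$
and $R_{0,T}$ is the dynamic regret. We say that $u_t$ is *optimal for $v$* if $R_{t,t+1}(v)=0$. The first action of a minimizer defining $V_t(u_{<t},v)$ has this property.

### 2.2 Regret-optimal control

A nonlinear system has no distinguished operating point, so we measure energy relative to a forecast $\hat w$.

**Problem 1 (Regret-optimal control).** Find the infimum $\gamma_*$ of the levels $\gamma$ such that, for every $\hat w\in\mathcal W$, some causal controller guarantees
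$$R_{0,T}(w)\le\gamma^2\|w-\hat w\|^2\qquad\text{for all }w\in\mathcal W.\tag{1}$$

For LQ systems the choice of $\hat w$ is immaterial, and this is the problem of [6]. We also consider controllers that may be switched on after an arbitrary history.

**Problem 2 (Uniformly regret-optimal control).** Find the infimum $\gamma_{\rm opt}$ of the levels $\gamma$ with the following property. For every history of length $b$, every $a\le b$ and every $\hat w\in\mathcal W_{b-1}$, there are a vector $q$ and a causal continuation such that
$$R_{a,T}(w)\le R_{a,b}(\hat w)+\langle q,w-\hat w\rangle+\gamma^2\|w-\hat w\|^2\qquad\text{for all }w\in\mathcal W_{b-1}.\tag{2}$$

The affine part of (2) accounts for inherited regret. If the forecast is correct, the controller adds no regret. If $w$ is random with mean $\hat w$ and arbitrary correlations, the expected regret exceeds $R_{a,b}(\hat w)$ by at most $\gamma^2\,\mathbb E\|w-\hat w\|^2$.

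### 2.3 Hankel norms

The following two quantities depend only on the offline problems and the information sets. Each condition is required for all histories and all $a\le b$, and either quantity may be infinite.

* The *Hankel norm* $h$ is the least $h\ge0$ such that $R_{a,b}-h^2\|\cdot\|^2$ is concave on $\mathcal W_{b-1}$. We use it when the information sets are convex.
* The *Lipschitz Hankel norm* $\ell$ is the least $\ell\ge0$ such that $\sqrt{R_{a,b}}$ is $\ell$-Lipschitz on $\mathcal W_{b-1}$.

In an LQ problem the regret is $\|D(u-Kw)\|^2$, where $K$ is the optimal noncausal controller and $D$ is causal and invertible. Then $R_{a,b}=\|(P_b-P_a)D(u-Kw)\|^2$. With full information this gives the usual Hankel norm:
$$h=\ell=\max_b\|P_bDK(I-P_b)\|.\tag{3}$$

**Lemma 1.** *If all information sets are affine subspaces, then $\ell\le h$.*

*Proof.* Assume $h<\infty$. Write $R=R_{a,b}$ and fix $v\in\mathcal W_{b-1}$. A finite concave function on an affine space has a supergradient at every point. So there is a vector $g$ parallel to $\mathcal W_{b-1}$ such that
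$$0\le R(v+\delta)\le R(v)+\langle g,\delta\rangle+h^2\|\delta\|^2$$
for all $\delta$ parallel to $\mathcal W_{b-1}$. Taking $\delta$ proportional to $-g$ gives $\|g\|\le2h\sqrt{R(v)}$. Hence $R(v+\delta)\le(\sqrt{R(v)}+h\|\delta\|)^2$. ∎

## 3 The regret-optimal controller

The Hankel norm describes what is possible if the whole disturbance is revealed immediately after a history. Our main result is that a causal controller meets the same bound.

**Theorem 2.** *Suppose that either*

1. *all information sets are affine subspaces, or*
2. *all information sets are closed and convex, and every $V_t$ is differentiable in $w$ on $\mathbb R^{pT}$.*

*Then $\gamma_*\le\gamma_{\rm opt}=h$. For every $\gamma>h$, the following controller satisfies (1). After observing $y_t$, compute*
$$w^t=\operatorname*{argmax}_{v\in\mathcal W_t}\Big\{V_t(u_{<t},v)-V_0(v)-\gamma^2\|v-\hat w\|^2\Big\},\tag{4}$$
*and play any action that is optimal for $w^t$.*

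*Proof.* Suppose first that the level $\gamma$ is achievable in Problem 2. Since $R_{a,b}\le R_{a,T}$, inequality (2) shows that $R_{a,b}-\gamma^2\|\cdot\|^2$ lies below an affine function which touches it at $\hat w$. This holds at every point of $\mathcal W_{b-1}$, so the function is concave there. Thus $h\le\gamma_{\rm opt}$.

Now let $\gamma>h$, and fix a history of length $b$, a time $a\le b$ and a forecast $\hat w\in\mathcal W_{b-1}$. Let $q$ be a supergradient at $\hat w$ of $R_{a,b}-\gamma^2\|\cdot-\hat w\|^2$ on $\mathcal W_{b-1}$. One exists under either assumption, and we take $q=0$ if $a=b$. For $t\ge b$ define
$$F_t(v)=R_{a,t}(v)-R_{a,b}(\hat w)-\langle q,v-\hat w\rangle-\gamma^2\|v-\hat w\|^2.$$
By the choice of $q$, we have $F_b\le0$ on $\mathcal W_{b-1}$. Each $F_t$ is continuous and strongly concave on $\mathcal W_{t-1}$, so it has a unique maximizer $w^t$ on the closed convex subset $\mathcal W_t$. The controller plays an action that is optimal for $w^t$.

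We claim that $w^t$ also maximizes $F_{t+1}$ on $\mathcal W_t$. We have $F_{t+1}=F_t+R_{t,t+1}$ and $R_{t,t+1}(w^t)=0$. Moreover,
$$R_{t,t+1}(v)=o(\|v-w^t\|)\qquad\text{as }v\to w^t\text{ in }\mathcal W_t.\tag{5}$$
Under the first assumption this follows from Lemma 1. Under the second it holds because $w^t$ is a global minimum of the differentiable function $R_{t,t+1}$.

Fix $v\in\mathcal W_t$ and let $v_\varepsilon=w^t+\varepsilon(v-w^t)$ for $0<\varepsilon<1$. The function $F_{t+1}$ is concave on $\mathcal W_t$, and $F_t(v_\varepsilon)\le F_t(w^t)$. Therefore
$$F_{t+1}(v)-F_{t+1}(w^t)\le\frac{F_{t+1}(v_\varepsilon)-F_{t+1}(w^t)}{\varepsilon}\le\frac{R_{t,t+1}(v_\varepsilon)}{\varepsilon}.$$
By (5) the right side tends to zero with $\varepsilon$, which proves the claim.

It follows that
$$\max_{\mathcal W_t}F_{t+1}=F_t(w^t)\le\max_{\mathcal W_{t-1}}F_t.$$
By induction, $F_T\le0$ on $\mathcal W_{T-1}$. This set contains the true disturbance, so (2) holds. When $a=b=0$, the controller is (4) and the guarantee is (1). ∎

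The structure of the controller is simple to state:

> *The regret-optimal action is the noncausal optimal action for the disturbance that makes the earlier actions look worst, net of its energy.*

The objective in (4) is strongly concave, and evaluating it means solving two offline control problems. The proof of (1) uses concavity only along histories that this controller generates.

The next two results compare the two problems. Their proofs are in Appendix A.

**Proposition 3.** *Suppose that the information sets are affine and do not depend on the actions. Suppose also that $V_b(u_{<b},\cdot)-V_b(u'_{<b},\cdot)$ is affine for all $b,u,u'$. Then $\gamma_*=\gamma_{\rm opt}=h$.*

This covers LQ problems with linear observations, so (3) is the optimal gain of [6]. It also covers costs of the form $\sum_tg_t(u_t)+\langle u,Ew\rangle+k(w)$ with arbitrary $g_t$, $k$ and action sets.

**Corollary 4.** *Assume full information and $U_t=\mathbb R^m$. Let $\operatorname{cost}_0(w,u)=\|Fu+Gw\|^2+\|u\|^2$ be an LQ cost with optimal regret gain $\gamma_0$ and optimal $H_\infty$ gain $\Gamma_0$. Suppose that $\operatorname{cost}$ is $C^2$ and that*
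$$\mu\nabla^2\operatorname{cost}_0\preceq\nabla^2\operatorname{cost}\preceq\nu\nabla^2\operatorname{cost}_0$$
*for some $0<\mu\le\nu$. Then*
$$\mu\gamma_0^2-(\nu-\mu)\Gamma_0^2\le\gamma_*^2\le\gamma_{\rm opt}^2\le\mu\gamma_0^2+(\nu-\mu)\Gamma_0^2.$$

The hypothesis holds for every linear time-varying system whose stage and terminal costs have Hessians between $2\mu I$ and $2\nu I$. The horizon and the dimensions enter only through $\gamma_0$ and $\Gamma_0$.

### 3.1 Predictions, delay and partial observations

Predictions ($y_t=w_{\le t+k}$), delayed observations and noisy linear measurements of $w$ all give affine information sets. Delayed actuation can be absorbed into the state. Theorem 2 therefore covers these settings with arbitrary dynamics.

Now suppose that the controller sees only $y_t=C_tx_t+E_tw_t$. The information sets are affine whenever the dynamics have the form
$$x_{t+1}=A_t(u_t,y_t)x_t+B_t(u_t,y_t)w_t+b_t(u_t,y_t),$$
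with arbitrary dependence on $(u_t,y_t)$. This includes linear and bilinear systems with arbitrary costs. Closed convex bounds on $w$ and saturating sensors give closed convex information sets, so Theorem 2 applies to them when the $V_t$ are differentiable.

## 4 Certainty-equivalent control

Certainty-equivalent MPC replaces (4) by the point $w^t\in\mathcal W_t$ nearest to $\hat w$, and plays an action that is optimal for it. With full information,
$$w^t=(w_0,\dots,w_t,\hat w_{t+1},\dots,\hat w_{T-1}).$$
This controller does not need to know $\gamma$.

Define $C_0=1$, $C_{k+1}=\sqrt{C_k^2+C_k+1}$ and $L_T=C_{\lceil\log_2T\rceil}$. Each increment $C_{k+1}-C_k$ lies between $\frac12$ and $\frac12+\frac3{8C_k+4}$. Hence
$$L_T\le1+\lceil\log_2T\rceil,\qquad L_T=\tfrac12\log_2T+O(\log\log T).$$

**Theorem 5.**

(a) *Suppose that the information sets are closed and convex, or that there is full information and $\mathcal W$ is a product of arbitrary sets. Then certainty-equivalent MPC satisfies*
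$$R_{0,T}(w)\le L_T^2\,\ell^2\,\|w-\hat w\|^2.$$

(b) *For every $T\ge2$ there is a full-information system with finite action and disturbance sets for which $0<\ell<\infty$ and*
$$\gamma_*\ge\left(\tfrac12\log_2T-1\right)\ell.$$

Thus the largest possible ratio $\gamma_*/\ell$ is $1$ for LQ systems and $(\frac12+o(1))\log_2T$ for general full-information systems, and MPC attains the general bound. When the information sets are affine, Lemma 1 also bounds the gain of MPC by $L_T\gamma_{\rm opt}$.

The dependence on $T$ disappears when the distant future matters little. Let $\ell_j$ be the Lipschitz Hankel norm for the observations $y_t=w_{\le t+j}$.

**Theorem 6.** *With $k$-step predictions, certainty-equivalent MPC satisfies (1) with*
$$\gamma=\ell_k+\sqrt2\sum_{j\ge0}\ell_{k+2^j}.$$

For example, suppose that the optimal gain $\gamma_{\rm opt}$ with $j$-step predictions is at most $M\rho^j$ for all $j$, where $\rho<1$. By Lemma 1 and Theorem 2, MPC with $k$-step predictions then has gain $M\rho^k\cdot O(1+\log\frac1{1-\rho})$. Both theorems are proved in Appendix B.

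## 5 The price of linearization

In this section we assume full information and $U_t=\mathbb R^m$. Call a problem *$\kappa$-conditioned* if its cost is $C^2$ and there is a fixed matrix $H\succ0$ such that
$$H\preceq\tfrac12\nabla_u^2\operatorname{cost}(w,u)\preceq\kappa H\qquad\text{for all }w,u.$$
Every LQ problem is $1$-conditioned.

Let $\Phi(w)$ be the optimal noncausal control. It is unique, and it is $C^1$ by the implicit function theorem. Factor
$$H=D^\top D,\qquad\tfrac12\nabla_u^2\operatorname{cost}(w,\Phi(w))=D_w^\top D_w,$$
with $D$ and $D_w$ causal and invertible. The second-order expansion of the cost at $(w,\Phi(w))$ is a quadratic problem with regret $\|D_w(\delta u-\Phi'(w)\delta w)\|^2$. By (3) and Proposition 3, the supremum of the optimal gains of these problems is
$$\gamma_{\rm lin}=\sup_w\max_b\|P_bD_w\Phi'(w)(I-P_b)\|.$$

To discuss computation, we let a controller access the model through *queries*. A query at a disturbance $v$ returns $\operatorname{cost}(v,u)$ and all its derivatives, for all $u$ at once. One query therefore solves an offline problem.

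**Theorem 7.**

(a) *Every $\kappa$-conditioned problem satisfies*
$$\gamma_{\rm lin}\le\gamma_*\le\sqrt\kappa\,L_T\,\gamma_{\rm lin}.$$
*The upper bound is achieved by a controller that knows $H$ and makes one query per round.*

(b) *There is an absolute constant $c>0$ with the following property. For every power of two $T\ge4$, there is a $1$-conditioned problem with smooth dynamics, quadratic costs, and scalar actions and disturbances such that*
$$\gamma_{\rm lin}\le32\pi,\qquad\gamma_*\ge c\log T.$$

(c) *Let $T\ge3$. For every possibly randomized controller making at most $e^{p/8}/(4T)$ queries, there are a smooth $1$-conditioned problem with $H=I$ and $\gamma_*\le3\pi$, and a disturbance $w\ne0$, such that for the forecast $\hat w=0$,*
$$\mathbb E\,R_{0,T}(w)\ge\tfrac14(\ln T-1)^2\|w\|^2.$$

In part (b), the adversary picks a sign opposite to each action and encodes the signs in the disturbance with a tree code. The optimal noncausal action reads its sign separately at each of about $\log_2 T$ time scales. A small perturbation changes each reading only slightly, so all linearizations have bounded gain. On a codeword the readings add up. The proof is in Appendix C.

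## 6 Conclusion

We have shown that the Hankel characterization of regret-optimal control extends beyond linear systems. The optimal uniform regret gain is a curvature of the offline problem, and it is achieved by MPC with a pessimistic forecast. Using the nominal forecast costs at most a logarithmic factor. A logarithmic factor is also the exact order of what linearizations can miss.

Two questions remain open. Our lower bounds use a state whose size grows with $T$, and we do not know whether the gap in Theorem 7(b) persists for smooth systems of bounded dimension. It would also be useful to treat general nonlinear sensors, whose information sets are not convex.

## Appendix A. Proofs of Proposition 3 and Corollary 4

Both proofs use the following observation, valid when the information sets do not depend on the actions. Suppose that a controller satisfies (1) and plays $u'$ on the disturbance $\hat w$. It plays the same $u'_{<b}$ on every $w$ in the information set $\mathcal W_{b-1}$ containing $\hat w$. Hence
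$$0\le V_b(u'_{<b},w)-V_0(w)\le\gamma^2\|w-\hat w\|^2\qquad\text{on }\mathcal W_{b-1}.\tag{6}$$

*Proof of Proposition 3.* By Theorem 2 it suffices to show $h\le\gamma_*$. Let $\gamma>\gamma_*$, and fix a history of length $b$ and a point $\hat w\in\mathcal W_{b-1}$. The function $R_{0,b}$ differs from the middle term of (6) by an affine function. So $R_{0,b}-\gamma^2\|\cdot\|^2$ has an affine majorant on $\mathcal W_{b-1}$ which touches it at $\hat w$. As $\hat w$ is arbitrary, this function is concave.

The function
$$R_{0,a}=\sup_{u'}\big[V_a(u_{<a},\cdot)-V_a(u'_{<a},\cdot)\big]$$
is a supremum of affine functions, so it is convex. Subtracting it shows that $R_{a,b}-\gamma^2\|\cdot\|^2$ is concave. ∎

*Proof of Corollary 4.* Let $2N_b$ be the Hessian in $w$ of the function $V_b$ associated with $\operatorname{cost}_0$. Then $0\preceq N_0\preceq N_a\preceq N_b$ for $a\le b$.

For the given cost, $V_b$ is $C^2$ by the implicit function theorem. Its Hessian in $w$ is the Schur complement of the Hessian of the cost in $(w,u_{\ge b})$. Schur complements are monotone, so
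$$\mu N_b\preceq\tfrac12\nabla_w^2V_b\preceq\nu N_b.$$

Restrict all quadratic forms to the subspace $w_{<b}=0$. On this subspace a controller with finite $H_\infty$ gain plays $u_{<b}=0$, so $N_b\preceq\Gamma_0^2I$. By Proposition 3, $\gamma_0^2$ is the largest eigenvalue of the restricted form $N_b-N_0$, maximized over $b$. Now
$$\tfrac12\nabla^2R_{a,b}\preceq\mu(N_b-N_0)+(\nu-\mu)N_b,$$
which with Theorem 2 gives the upper bound. Similarly,
$$\tfrac12\nabla^2R_{0,b}\succeq\mu(N_b-N_0)-(\nu-\mu)N_0,$$
which with (6) gives the lower bound. ∎

## Appendix B. Proofs of Theorems 5 and 6

*Proof of Theorem 5(a).* Put $w^T=w$ and $E_t=\|w^t-\hat w\|^2$. For $s\le t$,
$$\|w^t-w^s\|^2\le E_t-E_s.\tag{7}$$
In the convex case this is the projection inequality, since $w^t\in\mathcal W_s$. In the product case it is an equality.

We prove by induction on $k$ that
$$\sqrt{R_{a,b}(w^b)}\le C_k\,\ell\sqrt{E_b-E_a}\qquad\text{whenever }b-a\le2^k.\tag{8}$$
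For $k=0$, we have $R_{a,a+1}(w^a)=0$, and both $w^a$ and $w^{a+1}$ lie in $\mathcal W_a$. So (8) follows from (7) and the definition of $\ell$.

For the inductive step, split $[a,b)$ at a time $c$ into two intervals of length at most $2^k$. Put $\alpha=\sqrt{E_c-E_a}$ and $\beta=\sqrt{E_b-E_c}$. Both $w^b$ and $w^c$ lie in $\mathcal W_{c-1}$, so
$$\sqrt{R_{a,c}(w^b)}\le\sqrt{R_{a,c}(w^c)}+\ell\beta\le\ell(C_k\alpha+\beta).$$
By additivity,
$$R_{a,b}(w^b)\le\ell^2\big[(C_k\alpha+\beta)^2+C_k^2\beta^2\big]\le\ell^2(C_k^2+C_k+1)(\alpha^2+\beta^2).$$
This proves (8). Taking $a=0$ and $b=T$ completes the proof. ∎

*Proof of Theorem 5(b).* Let $U_t=\{1,\dots,T\}$. The disturbance $w_s$ is either a null symbol or a word of length $s$ over this alphabet. Place these symbols at vertices of a regular simplex with unit edges, with the null symbol at the origin. Then $\|w-w'\|^2$ is the number of times at which $w$ and $w'$ differ.

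For $s>t$, let $m_{t,s}=1$ if the word $w_s$ begins with $u_{\le t}$, and let $m_{t,s}=0$ otherwise. Call $t$ *active* if $w_s=u_{<s}$ for all $s\le t$. Define
$$z_t=\mathbf 1\{t\text{ is active}\}\sum_{s>t}\frac{m_{t,s}}{s-t},\qquad\operatorname{cost}(w,u)=\sum_tz_t^2.$$
This is a terminal cost for a system whose state stores the past.

The value $z_t$ depends on the actions only through $u_{\le t}$. There are fewer than $T$ later words, so some choice of $u_t$ makes $z_t=0$. Therefore $V_0=0$ and
$$R_{a,b}=\sum_{a\le t<b}z_t^2.$$

We show that $\ell\le2\ln2$. Let $w,w'$ agree before time $b$ and differ at $n\ge1$ times. Let $z,z'$ be the corresponding vectors indexed by $[a,b)$. The active times below $b$ form the same initial segment for $w$ and $w'$. After decreasing $b$, we may assume that all $t<b$ are active and that $d=b-a\ge1$.

For $t<s<b$ we now have $m_{t,s}=1$. We also have $m_{t,s}\ge m_{t+1,s}$ whenever $s>t+1$. Hence, for $t+1<b$,
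$$z_t-z_{t+1}\ge\frac1{b-1-t}-\sum_{s\ge b}\Big(\frac1{s-t-1}-\frac1{s-t}\Big)\ge0.$$
So $z$ is nonnegative and nonincreasing. On the other hand,
$$z_t-z'_t\le\Delta_t:=\sum_{j=0}^{n-1}\frac1{b+j-t},$$
and $\Delta$ is increasing. Chebyshev's sum inequality and the Cauchy–Schwarz inequality give
$$\|z\|\big(\|z\|-\|z'\|\big)\le\langle z,z-z'\rangle\le\langle z,\Delta\rangle\le\frac1d\sum_tz_t\sum_t\Delta_t\le\frac{\|z\|}{\sqrt d}\sum_t\Delta_t.$$

By Jensen's inequality on each unit square,
$$\sum_t\Delta_t=\sum_{i=1}^d\sum_{j=1}^n\frac1{i+j-1}\le\int_0^d\!\!\int_0^n\frac{\mathrm dx\,\mathrm dy}{x+y}=(d+n)\operatorname{Ent}\Big(\frac d{d+n}\Big),$$
where $\operatorname{Ent}(r)=-r\ln r-(1-r)\ln(1-r)$. The standard bound $\operatorname{Ent}(r)\le2\ln2\sqrt{r(1-r)}$ (see [20]) makes this at most $2\ln2\sqrt{dn}$. Thus $\|z\|-\|z'\|\le2\ln2\sqrt n$. Exchanging $w$ and $w'$ gives $\ell\le2\ln2$.

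Finally, take $\hat w=0$ and any causal controller, and define $w_s=u_{<s}$ recursively. Then $\|w\|^2=T$ and $z_t=\mathsf H_{T-1-t}$, where $\mathsf H_j$ is the $j$th harmonic number. Since $\sum_{j<T}\mathsf H_j=T(\mathsf H_T-1)$, the regret is
$$\sum_{j<T}\mathsf H_j^2\ge T(\mathsf H_T-1)^2.\tag{9}$$
Hence $\gamma_*\ge\mathsf H_T-1>0$, and $\ell>0$ by part (a). It follows that
$$\frac{\gamma_*}{\ell}\ge\frac{\ln T-1}{2\ln2}\ge\frac12\log_2T-1.\qquad∎$$

*Proof of Theorem 6.* For every integer $t\ge0$, let $w^t$ agree with $w$ up to time $t+k$ and with $\hat w$ afterwards. For $t$ in a dyadic block $[a,a+2^j)$, put $e_j(t)=a+2^{j+1}-1$. Define
$$S_j^2=\sum_{t<T}R_{t,t+1}\big(w^{e_j(t)}\big).$$
For large $j$, $S_j^2$ is the regret. Since $R_{t,t+1}(w^t)=0$ and $e_0(t)=t+1$, we have $S_0\le\ell_k\|w-\hat w\|$.

On a block $[a,a+2^j)$, both $e_j$ and $e_{j+1}$ are constant. The two corresponding disturbances differ only at times in
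$$J_a=[a+2\cdot2^j+k,\;a+4\cdot2^j+k).$$
So the square root of the block's contribution changes by at most $\ell_{k+2^j}\|(w-\hat w)_{J_a}\|$. Each time belongs to at most two of the intervals $J_a$. The triangle inequality over blocks gives
$$S_{j+1}\le S_j+\sqrt2\,\ell_{k+2^j}\|w-\hat w\|.$$
Summing over $j$ proves the theorem. ∎

## Appendix C. Proof of Theorem 7

**Part (a).** Suppose that a controller satisfies (1). It must play $\Phi(\hat w)$ on $\hat w$. Let $w=\hat w+\varepsilon\delta$ with $P_b\delta=0$, let $u$ be the controller's response, and put $e=u-\Phi(w)$. By causality,
$$P_be=-\varepsilon P_b\Phi'(\hat w)\delta+o(\varepsilon).$$
Strong convexity and (1) give $\|e\|=O(\varepsilon)$. By Taylor's theorem and the causality of $D_{\hat w}$, the regret is
$$\|D_{\hat w}e\|^2+o(\varepsilon^2)\ge\varepsilon^2\|P_bD_{\hat w}\Phi'(\hat w)\delta\|^2+o(\varepsilon^2).$$
Letting $\varepsilon\to0$ proves $\gamma_{\rm lin}\le\gamma_*$.

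For the upper bound, consider the surrogate cost $\|D(u-\Phi(w))\|^2$. The true regret is at most $\kappa$ times this cost. For the surrogate,
$$\sqrt{R_{a,b}(w)}=\|(P_b-P_a)D(u-\Phi(w))\|.$$
For any vector $e$,
$$\|P_bDe\|^2=\min\{v^\top Hv:P_bv=P_be\},$$
and the same identity holds for $D_w$ with $D_w^\top D_w\succeq H$ in place of $H$. Hence $\|P_bDe\|\le\|P_bD_we\|$.

Integrating $\Phi'$ along segments now shows that the surrogate has $\ell\le\gamma_{\rm lin}$. Apply Theorem 5(a) to it. The resulting controller chooses $u_t$ so that $(Du)_t=(D\Phi(w^t))_t$, which takes one query. ∎

The remaining two parts use a common family of systems. Given a smooth map $\Phi$ with values in $\mathbb R^T$, let the state store past actions and disturbances until the last step, and set $x_T=u-2\Phi(w)$. With $c_t=\frac12u_t^2$ and $c_T=\frac12\|x_T\|^2$,
$$\operatorname{cost}(w,u)=\|u-\Phi(w)\|^2+\|\Phi(w)\|^2.$$
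This problem is $1$-conditioned with $H=I$, and its regret is $\|u-\Phi(w)\|^2$.

We also use Hilbert's inequalities [10]: the matrix $\big(\frac1{i+j-1}\big)_{i,j\ge1}$, and the matrix with off-diagonal entries $\frac1{i-j}$ and zero diagonal, both have operator norm at most $\pi$.

**Part (b).** We use the existence of tree codes of distance $1/2$ over a constant alphabet.

**Theorem (Schulman [19]).** *There is an absolute constant $Q$ such that, for every $T$, the nonempty binary words of length at most $T$ can be given labels $\lambda\in\{1,\dots,Q\}$ with the following property. If two words of length $j$ have a longest common prefix of length $i<j$, then their prefixes receive different labels for at least half of the lengths $i+1,\dots,j$.*

For $\sigma\in\{\pm1\}^T$, define $w^\sigma_0=0$ and $w_t^\sigma=\lambda(\sigma_{<t})$ for $t\ge1$. The prefix $w^\sigma_{\le a}$ determines $\sigma_{<a}$.

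Consider the $K=\log_2T-1$ scales $n=1,2,4,\dots,T/4$. Fix a dyadic block $I=[a,a+n)\subseteq[0,T/2)$ and let $I^*=\{a+1,\dots,a+2n\}$. For $\alpha\in\{\pm1\}^a$ and $\beta\in\{\pm1\}^I$, define
$$S_{\alpha,\beta}=\{w^\sigma_{I^*}:\sigma_{<a}=\alpha,\ \sigma_I=\beta\}.$$
If $\beta\ne\beta'$, the tree code property shows that $S_{\alpha,\beta}$ and $S_{\alpha,\beta'}$ are at distance at least $n/2$ in the $1$-norm.

Let $\chi$ equal $1$ on $[0,n/8]$, equal $0$ on $[n/4,\infty)$, and be linear in between. Define
$$g_\alpha(v)=\sum_\beta\beta\,\chi\big(\operatorname{dist}_1(v,S_{\alpha,\beta})\big)\in\mathbb R^I.$$
At most one term is nonzero at any point, so each coordinate of $g_\alpha$ is $(8/n)$-Lipschitz in the $1$-norm. Replace $g_\alpha$ by its convolution with a smooth probability density supported in the $1$-norm ball of radius $n/8$. It is now smooth, has the same Lipschitz bound, and still equals $\beta$ on $S_{\alpha,\beta}$.

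Choose smooth functions $\theta_\alpha:\mathbb R^{a+1}\to[0,1]$ with disjoint supports such that $\theta_\alpha(w^\sigma_{\le a})=1$ when $\sigma_{<a}=\alpha$. Set
$$\Phi^I(w)=\sum_\alpha\theta_\alpha(w_{\le a})\,g_\alpha(w_{I^*}),\qquad\Phi=\sum_I\Phi^I,$$
where $\Phi^I$ is extended by zero outside $I$ and the last sum runs over all blocks at all $K$ scales.

Let $t\in I$ and $s>t$. The factors $\theta_\alpha$ do not depend on $w_s$. So $|\partial\Phi_t^I/\partial w_s|\le8/n$, and this derivative vanishes unless $s-t\le2n$. Summing over scales gives
$$\Big|\frac{\partial\Phi_t}{\partial w_s}\Big|\le\frac{32}{s-t}\qquad(s>t).$$
Hilbert's inequality yields $\gamma_{\rm lin}\le32\pi$.

On the other hand, $\Phi_t(w^\sigma)=K\sigma_t$ for all $t<T/2$. Take $\hat w=0$ and any causal controller. Its action $u_t$ on $w^\sigma$ depends only on $\sigma_{<t}$, so we can choose the signs recursively with $\sigma_tu_t\le0$. The regret is then at least $K^2T/2$, while $\|w^\sigma\|^2\le Q^2T$. Hence $\gamma_*\ge K/(\sqrt2\,Q)$. ∎

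**Part (c).** Let $\psi:\mathbb R^p\to[0,1]$ be smooth and $3$-Lipschitz, with $\psi(0)=1$ and support in the ball of radius $1/2$. Draw independent uniform signs $\sigma_t$ and independent uniform vectors $\xi_t\in\{\pm p^{-1/2}\}^p$. Define
$$\Phi_t(w)=\sigma_t\sum_{s>t}\frac{\psi(w_s-\xi_s)}{s-t}.$$

For any forecast $\hat w$, put $e_s=\psi(w_s-\xi_s)-\psi(\hat w_s-\xi_s)$ and consider the causal controller
$$u_t=\Phi_t(\hat w)-\sigma_t\sum_{s<t}\frac{e_s}{s-t}.$$
It satisfies $\Phi_t(w)-u_t=\sigma_t\sum_{s\ne t}e_s/(s-t)$. By Hilbert's inequality, $\|\Phi(w)-u\|\le3\pi\|w-\hat w\|$. So every instance has $\gamma_*\le3\pi$.

Now run the given controller with forecast $0$ on the disturbance $w=\xi$, whose energy is $T$. Fix $t$. Compare this run, up to the choice of $u_t$, with a modified run which uses the same random seed but deletes all terms with $s>t$ from $\Phi$. The modified run is independent of $\sigma_t$ and of $\xi_{>t}$. The two runs coincide unless some query $v$ of the modified run satisfies $\|v_s-\xi_s\|\le1/2$ for some $s>t$.

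That event requires $v_s\ne0$ and $\langle v_s/\|v_s\|,\xi_s\rangle\ge1/2$. For a given query and time, Hoeffding's inequality bounds its probability by $e^{-p/8}$. By a union bound, the runs coincide with probability at least $3/4$.

In the modified run, $\sigma_tu_t\le0$ with probability at least $1/2$. In the true run this therefore happens with probability at least $1/4$. Since $\Phi_t(\xi)=\sigma_t\mathsf H_{T-1-t}$, inequality (9) gives
$$\mathbb E\|u-\Phi(\xi)\|^2\ge\frac14\sum_{j<T}\mathsf H_j^2\ge\frac T4(\ln T-1)^2.$$
Some fixed choice of $(\sigma,\xi)$ achieves at least this average. ∎
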